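# Multilevel Quasi-Newton Updating for Distributed Learning with Small Local Samples and Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed estimator should match the whole-sample estimator after few rounds of short messages. The quasi-Newton estimator of Wu, Huang and Wang (2023) does so if the loss has three derivatives, the local quasi-Newton matrices converge, and the local sample size $n$ is much larger than the dimension $p$. We remove all three requirements. Only the population risk has to be smooth. Our estimator sends one $p$-vector per worker in each round and inverts no matrix. It is statistically efficient after $O\{\log(1+\nu/n)+\log\log N\}$ rounds, where $N$ is the total sample size and $\nu$ is an effective dimension, of order $p$ in logistic and quantile regression. A lower bound for arbitrary protocols in high ambient dimension shows that, when $\nu$ lies between $n$ and $N$ with a polylogarithmic margin, the worst-case number of rounds has exact order $\log\min(\nu/n,N/\nu)$. In the original setting, $K$ stages allow $N$ up to about $n^{2^{K+1}}$ instead of $n^{2K+2}/p^{2K}$.

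## 1. INTRODUCTION

Large datasets are routinely stored in pieces on many worker computers, which exchange messages with one central computer. Each exchange is slow compared with local arithmetic. It is therefore important to know how few exchanges suffice to estimate a parameter as accurately as if the data were in one place.

Consider $N=nM$ observations $Z_1,\dots,Z_N$, with $n$ on each of $M$ workers. The parameter $\theta_0\in\mathbb R^p$ minimizes the population risk $E\ell(Z;\theta)$, which has gradient $g(\theta)$ and Hessian $\Omega(\theta)$. Most fast methods imitate the Newton–Raphson update
$$\theta^+=\theta-\Omega(\theta)^{-1}g(\theta).\tag{1.1}$$
Estimating $g$ takes one $p$-vector from each worker. Estimating $\Omega$ directly takes $p^2$ numbers from each worker, and inverting it takes $O(p^3)$ operations.

One remedy is to average local estimators (Zhang et al., 2013), but their bias limits the number of workers. Another is to combine the global gradient with local curvature (Shamir et al., 2014; Jordan et al., 2019; Fan et al., 2023). In regression, each iteration then reduces the error by a power of $p/n$. When $p$ is comparable with $n$ or larger, these guarantees require of order $\log(N/p)$ rounds or more, as does gradient descent. The bias of averaged inverse Hessians can also be corrected when sample Hessians are available (Dereziński and Mahoney, 2019; Romanov et al., 2024).

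Nonsmooth losses have no useful sample Hessian. Chen et al. (2019) and Wang et al. (2019) obtain superlinear convergence for quantile regression and support vector machines by transmitting $p\times p$ matrices. Chen et al. (2022) transmit only vectors, but their rate for nonsmooth losses is limited by the largest local sample. Tan et al. (2022) reach the global rate for quantile regression with vectors, in $O\{\log M/\log(n/p)\}$ rounds, provided $n\gtrsim p$.

The distributed quasi-Newton (DQN) estimator of Wu et al. (2023) avoids both transmitting and inverting matrices. Their main result is that $K$ stages give an efficient estimator if
$$Np^{2K}(\log p)^{K+1}/n^{2K+2}\to0.\tag{1.2}$$
It assumes Lipschitz third derivatives and eighth moments (their condition C4), convergence of the quasi-Newton matrices to inverse Hessians (C5), and $p\sqrt{\log p}/n\to0$ (C6).

We keep the form of their update and change the local matrix. Ours may be very noisy, but its expectation is close to $\Omega^{-1}$, and averaging over workers removes the noise. This gives three results.

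1. Efficiency is attained in $O\{\log(1+\nu/n)+\log\log N\}$ rounds (Theorem 1). The gradient of the loss may be discontinuous and needs only two moments. There is no analogue of C5 or C6. In particular, $O(\log\log N)$ rounds suffice for logistic and quantile regression when $p$ exceeds $n$ by any polylogarithmic factor, so that no worker can fit the model.
2. The dependence on $\nu/n$ cannot be improved in general by any protocol with messages of $O(p\log p)$ bits (Theorem 2).
3. Under the conditions of Wu et al. (2023), without C5, requirement (1.2) weakens to $N(\log 2p)^{2^K}/n^{2^{K+1}}\to0$ (Theorem 3 and Corollary 1).

Section 2 gives the method and its theory, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Multilevel Quasi-Newton Algorithm

Let $\psi(Z;\theta)$ be the score, a jointly measurable gradient or subgradient of the loss with $E\psi(Z;\theta)=g(\theta)$. Write $\Omega_0=\Omega(\theta_0)$, $T=\log N$ and $t=\log\log N$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A *round* is one upload by every worker followed by a broadcast. In this count, $K$ stages of DQN take $2K+1$ rounds. A *block* is a prespecified set of a worker's observations that is used for nothing else.

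Curvature is measured by a *probe*. This is a random matrix $A_h$, computed from one observation, whose mean approximates $\Omega(\theta)$ at bandwidth $h$. The basic example is the rank-one secant matrix
$$A_h=\frac p{2h}\{\psi(Z;\theta+h\xi)-\psi(Z;\theta-h\xi)\}\xi^\top,\tag{2.1}$$
where $\xi$ is uniform on the unit sphere and drawn independently for each observation.

**Algorithm 1** (multiplying a vector $v$ by the local matrix $H$). The inputs are $\theta$, $v$, integers $J,b\ge1$, and numbers $h_0>0$ and $\lambda\in(0,1)$. Set $x_1=v$. For $j=2,\dots,J$, take a block of size $b$, let $\widehat A_{j,k}$ be the average of $A_{h_0\lambda^k}$ over it, and set
$$x_j=v-\sum_{i<j}\widehat A_{j,j-i}\,x_i.\tag{2.2}$$
Return $Hv=x_1+\dots+x_J$.

The map $v\mapsto Hv$ is linear, and the matrix $H$ is never formed. With a single bandwidth, (2.2) is the stochastic Neumann series of Agarwal et al. (2017); see also Chen et al. (2022). A small bandwidth would then inflate the noise in all $J$ factors. In (2.2), only older increments are multiplied by finer probes, so the levels $k$ in any product sum to less than $J$. We borrow this truncation principle from multilevel and multi-index Monte Carlo (Giles, 2008; Haji-Ali et al., 2016).

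### 2.2. Distributed Multilevel Quasi-Newton Estimator

The estimator is computed in three steps. The quantities $\mu$, $\sigma$ and $\Theta$ are specified in Section 2.3.

**Step 1.** Reserve $n_0=\lfloor n/t\rfloor$ observations per worker for an initial estimator $\widehat\theta^{(0)}$. From any point of $\Theta$, iterate
$$\vartheta_{j+1}=\operatorname{Proj}_\Theta\{\vartheta_j-2G_j/(\mu j)\},\qquad j\ge\lceil4/\mu\rceil,\tag{2.3}$$
where $G_j$ is the mean score at $\vartheta_j$ over a new batch. In the *local version*, each worker runs (2.3) with batches of size $\lceil\sigma^2\rceil$, and the last iterates are averaged in one round. In the *pooled version*, the central computer runs $\lceil t\rceil$ iterations, each using $\lfloor n_0/\lceil t\rceil\rfloor$ observations from every worker.

**Step 2.** Run $K$ stages, with $n'=\lfloor n/(Kt)\rfloor$ and $b=\lfloor n'/J\rfloor$. In stage $k$, worker $m$ uploads its mean score $\widehat g_m$ at $\widehat\theta^{(k-1)}$ over a block of size $n'$ and receives $\bar g=M^{-1}\sum_m\widehat g_m$. It then uploads $H_m\bar g$, computed by Algorithm 1 at $\widehat\theta^{(k-1)}$. The update is
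$$\widehat\theta^{(k)}=\widehat\theta^{(k-1)}-M^{-1}\sum_{m=1}^MH_m\bar g.\tag{2.4}$$

**Step 3.** Most of the data are still unused. Starting from $\vartheta_0=\widehat\theta^{(K)}$, take $K$ steps $\vartheta_{k+1}=\vartheta_k-\bar g_k$. Here $\bar g_k$ is the mean score at $\vartheta_k$ over one block of size $\lfloor n(1-3/t)/K\rfloor$ from each worker. Following Polyak and Juditsky (1992), let $\widehat\theta$ be the average of the $\vartheta_k$ with $\lceil\sqrt K\rceil\le k<K$.

### 2.3. Theoretical Properties

Limits are taken as $N\to\infty$, and $p,n,M,\sigma,\nu$ may depend on $N$. The constants $\mu,r\in(0,1]$ and $L\ge1$, and the function $\omega$ below, are fixed. The letters $c$ and $C$ denote positive constants that may change from line to line.

- **(A1)** (Randomness) The $Z_i$ are independent and identically distributed.
- **(A2)** (Population curvature) We have $g(\theta_0)=0$. On the open ball $\mathbb B$ of radius $r$ around $\theta_0$, the Hessian $\Omega$ is $L$-Lipschitz and $\mu I\preceq\Omega(\theta)\preceq I$.
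- **(A3)** (Second moments) For some $\sigma\ge1$ and all $\theta\in\mathbb B$,
$$E\|\psi(Z;\theta)\|^2\le\sigma^2,\qquad E\|\psi(Z;\theta)-\psi(Z;\theta_0)\|^2\le\sigma^2\omega(\|\theta-\theta_0\|),$$
where $\omega$ is bounded and $\omega(x)\to0$ as $x\to0$.
- **(A4)** (Identification) There is a known closed convex set $\Theta\supset\mathbb B$ of bounded diameter on which $E\|\psi(Z;\theta)\|^2\le\sigma^2$, $\|g(\theta)\|\le\|\theta-\theta_0\|$ and $g(\theta)^\top(\theta-\theta_0)\ge\mu\|\theta-\theta_0\|^2$.

The upper bound $I$ in (A2) only fixes the scale of the loss. Condition (A4) is used only in Step 1. Its inequalities for $g$ hold, after adjusting constants, if the population risk is convex with bounded gradient on $\Theta$.

A probe has *type* $(a,\nu)$, with $0\le a\le2$, if
$$\|EA_h-\Omega(\theta)\|\le Lh,\qquad E\|A_hv\|^2\le\nu h^{-a}\|v\|^2\tag{2.5}$$
for all $v$, all $\|\theta-\theta_0\|<r/2$ and all $0<h\le r/2$. We enlarge $\nu$ if necessary so that $\nu\ge\sigma^2$, and call it the *effective dimension*. The existence of a probe is not an additional assumption.

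**Proposition 1.** *Assume (A2) and (A3).*

*(a) The secant probe (2.1) has type $(2,p\sigma^2)$.*

*(b) If the loss is convex and $G$-Lipschitz on $\mathbb B$, there is a probe of type $(1,4G\sqrt p)$.*

*(c) If the loss has a Hessian $\ddot\ell$ with mean $\Omega$ and $\|E\ddot\ell^{\,2}\|\le\nu$ on $\mathbb B$, then $\ddot\ell$ is a probe of type $(0,\nu)$.*

From now on, set $\kappa=L/\mu$ and
$$\lambda=1-\mu/2,\qquad h_0=J^{-1}\min\{r/2,\mu/(8L)\},\qquad q=2J\{\nu/(bh_0^a)\}^{1/2}.$$

**Proposition 2.** *Assume (A1), (A2) and (2.5), and let $\|\theta-\theta_0\|<r/2$. The matrix $H$ of Algorithm 1 and its mean $\bar H$ satisfy*
$$\|I-\bar H\Omega(\theta)\|\le\lambda^J,\qquad E\|(H-\bar H)v\|^2\le V^2\|v\|^2,$$
*with $V=\mu^{-1}(2+2q)^J$. If $q\le\mu/4$, one may take $V=2\mu^{-2}q\lambda^{-aJ/2}$. If $J=1$, one may take $V=0$.*

Both propositions are proved in Appendix A.1. The bias bound does not involve the local sample size. A small local sample only increases $V$, and averaging divides $V$ by $\sqrt M$.

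To state the main result, put $\eta=\sigma/\sqrt N$ and
$$\widehat\theta_{\rm lin}=\theta_0-\Omega_0^{-1}N^{-1}\sum_{i=1}^N\psi(Z_i;\theta_0).$$
We call an estimator *efficient* if it is within $o_p(\eta)$ of $\widehat\theta_{\rm lin}$. Whenever the global estimator $\widehat\theta_{\rm ge}$ has its usual linear expansion, this is the same as being within $o_p(\eta)$ of $\widehat\theta_{\rm ge}$. Wu et al. (2023) assume that $\sigma$ is bounded, and the criterion is then theirs. We also allow $\sigma^2\asymp p$, as in regression.

**Theorem 1.** *Assume (A1)–(A4), $n\ge\log^2N$ and $\sigma^2\log^4N/N\to0$. Use a probe of type $(a,\nu)$, put $\Lambda=(1+\nu/n)\log N$, and take*
$$J=\max\Big\{1,\Big\lfloor\frac{\log M}{10\log\Lambda}\Big\rfloor\Big\},\qquad K=\big\lceil C_0\log\min(\Lambda,N/\sigma^2)\big\rceil,$$
*where $C_0$ is a sufficiently large constant. In Step 1, use the local version if $T\sigma/\sqrt n\le r_0:=\min\{r/4,\mu/(8\kappa)\}$, and the pooled version otherwise. Then at most $4K$ rounds are used, and*
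$$\|\widehat\theta-\widehat\theta_{\rm lin}\|=o_p(\eta).$$
*The same holds when each transmitted number is rounded to $O\{\log(pN)\}$ bits.*

The proof is in Appendix A.2. The theorem imposes no upper bound on $p/n$. Besides evaluating scores, each worker computes $O(n\log N)$ probe–vector products, and Algorithm 1 stores $O(\log N)$ vectors.

### 2.4. A Lower Bound on the Number of Rounds

We next ask whether another method could avoid the term $\log(\nu/n)$. In an *$R$-round protocol*, every worker sends $B$ bits per round. A message may be any function of that worker's data, all messages of earlier rounds, and shared or private randomness. The central computer holds no data and forms the estimator from the messages.

**Theorem 2.** *Let $n\log^5N\le\nu\le N/\log^5N$, $\log p\ge\log^5N$ and $B=O(p\log p)$. For large $N$, there are a quadratic loss and a family of distributions satisfying (A1)–(A4), with $\sigma^2=\nu$, absolute constants and a probe of type $(0,\nu)$, for which the following holds. If*
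$$R\le\tfrac1{200}\log\min(\nu/n,\,N/\nu),$$
*then every $R$-round protocol has, under some distribution in the family,*
$$P\big\{\|\widehat\theta-\theta_0\|>\tfrac18(\nu/N)^{1/4}\big\}\ge3/4.$$

The proof is in Appendix A.3. Since $\eta=(\nu/N)^{1/2}$, such a protocol misses even the efficient rate. In this range $\Lambda\le(\nu/n)^2$. Hence, for $n\ge\log^2N$, Theorems 1 and 2 show that the worst-case number of rounds needed for efficiency has exact order $\log\min(\nu/n,N/\nu)$.

The construction is a chain of coupled coordinates, as in Arjevani and Shamir (2015), with randomly available links, as in Woodworth et al. (2021). The multi-round bounds in those papers restrict how a worker uses its data. To allow arbitrary messages, we hide each link in Gaussian noise. Spiked models and likelihood-ratio bounds of this kind appear in Simchowitz et al. (2018) and Dudeja and Hsu (2024).

### 2.5. A Shorter Estimator for Large Local Samples

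When $n$ is much larger than $\nu$, the method can be shortened. Fix $K$. In stages $1,\dots,K-1$, worker $m$ uploads $H_m\widehat g_m$ instead of $H_m\bar g$, which takes one round. Stage $K$ is (2.4), with the score block enlarged to all observations not used elsewhere. Step 3 is omitted. With a one-round initial estimator, $\widehat\theta^{(K)}$ takes $K+2$ rounds.

**Theorem 3.** *Assume (A1)–(A3) and $\nu\log^7N\le n$. Suppose that $\widehat\theta^{(0)}$ uses $o(n)$ observations per worker and that $P(\|\widehat\theta^{(0)}-\theta_0\|\le\rho)\to1$, where $\rho\le t^2\sigma/\sqrt n$. Put*
$$\zeta=(\nu T^6/N)^{1/(2+a)},\qquad J=\lceil\log\zeta/\log\lambda\rceil,\qquad\Delta=(2\kappa\rho)^{2^{K-1}}.$$
*Then the shorter estimator satisfies $\|\widehat\theta^{(K)}-\widehat\theta_{\rm lin}\|=O_p(\Delta^2+\zeta\Delta)+o_p(\eta)$.*

**Corollary 1.** *Let the initial estimator use $\lfloor n/s\rfloor$ observations per worker, where $s\to\infty$ slowly enough.*

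*(a) Assume (A1)–(A4), $a\le1$, $\nu=O(\sigma^2)$ and $\nu\log^7N\le n$, and start from the local version of Step 1. Then $\widehat\theta^{(K)}$ is efficient if $(N/\sigma^2)(\sigma^2/n)^{2^{K+1}}\to0$.*

*(b) Assume conditions C1–C4 and C6 of Wu et al. (2023) and $n\ge\log^8N$. Let the loss be convex, as in the results of Zhang et al. (2013) on which they rely. Start from the average of the local minimizers and use the probe $\ddot\ell$. Then*
$$N(\log2p)^{2^K}/n^{2^{K+1}}\to0\quad\text{implies}\quad\|\widehat\theta^{(K)}-\widehat\theta_{\rm ge}\|=o_p(N^{-1/2}).$$

The proofs are in Appendix A.4. Because $2^K\ge K+1$, condition (1.2) implies both sample-size conditions of part (b) for every $K$ and every $p\ge2$. For example, with bounded $p$, five rounds allow $N=o(n^{16})$, where DQN allows $N=o(n^6)$.

## 3. EXAMPLES

In both examples, $Z=(X,Y)$, $E(v^\top X)^4\le C$ for unit vectors $v$, $\|\theta_0\|\le C$ and $\Omega_0\succeq cI$. We take $\Theta$ to be a large ball and rescale the loss by a constant. The Cauchy–Schwarz inequality gives $E\|X\|^2(v^\top X)^2\le Cp$.

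**Example 1** (Logistic regression). The Hessian is $XX^\top$ times a bounded Lipschitz function of $X^\top\theta$. Hence (A2)–(A4) hold with $\sigma^2\asymp p$, and Proposition 1(c) gives $\nu\asymp p$.

**Example 2** (Quantile regression). At quantile level $\tau$, the score is $\psi=X\{1(Y\le X^\top\theta)-\tau\}$. Suppose that the conditional density $f(y\mid x)$ is uniformly bounded and uniformly Lipschitz in $y$. Then $\Omega(\theta)=E\{f(X^\top\theta\mid X)XX^\top\}$ is bounded and Lipschitz. Conditions (A2)–(A4) hold with $\sigma^2\asymp p$ and $\omega(x)=C\min(x,1)$. The probe of Powell (1991),
$$A_h=(2h)^{-1}1(|Y-X^\top\theta|\le h)XX^\top,$$
has bias $O(h)$ and satisfies $E\|A_hv\|^2\le Cp\|v\|^2/h$. So $a=1$ and $\nu\asymp p$.

In both models, Theorem 1 gives efficiency in $O\{\log(1+p/n)+\log\log N\}$ rounds whenever $n\ge\log^2N$ and $p\log^4N/N\to0$. Each worker performs $O(np\log N)$ arithmetic operations. If $n\ge Cp\log^7N$, Corollary 1(a) gives efficiency in $K+2$ rounds when $N/p=o\{(n/p)^{2^{K+1}}\}$.

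## 4. CONCLUDING REMARKS

Efficient distributed estimation in few rounds of vector messages requires neither a smooth loss nor local samples larger than the dimension. Several questions remain. Theorem 2 uses matrix-valued observations and an ambient dimension much larger than $\nu$, so it does not settle the round complexity of a particular regression model. We give no lower bound for the $\log\log N$ term. Efficiency is measured in Euclidean norm, and coordinatewise inference with $\sigma^2\asymp p\to\infty$ needs a finer analysis. Finally, the tuning uses bounds on $\mu,L,r,\sigma$ and $\nu$, and we have not studied finite-sample performance.

## APPENDIX

## Appendix A: Proofs of the Main Results

### A.1: Proofs of Propositions 1 and 2

*Proposition 1.* For (a), the divergence theorem shows that $EA_h=(p/h)E\{g(\theta+h\xi)\xi^\top\}$ is the average of $\Omega$ over the ball of radius $h$ around $\theta$, as in Flaxman et al. (2005). This gives the bias bound. Also,
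$$E\|A_hv\|^2\le p^2h^{-2}\sigma^2E(\xi^\top v)^2=p\sigma^2h^{-2}\|v\|^2.$$

For (b), we smooth by convolution, as in Duchi et al. (2012). Let $\phi(u)=\prod_j\sqrt p\cos^2(\pi\sqrt p\,u_j/2)$ on the cube $|u_j|\le p^{-1/2}$. This density is continuously differentiable, is supported in the unit ball, and has Fisher information $\pi^2pI$. Take
$$A_h=-h^{-1}\int\psi(Z;\theta+hu)\nabla\phi(u)^\top du.$$
It is the Hessian of the convex function $\int\ell(Z;\theta+hu)\phi(u)\,du$. By the Cauchy–Schwarz inequality, $0\preceq A_h\preceq(\pi G\sqrt p/h)I$. Its mean is $\int\Omega(\theta+hu)\phi(u)\,du\preceq I$. This gives the bias bound and $EA_h^2\preceq(\pi G\sqrt p/h)I$. Part (c) is immediate. ∎

*Proposition 2.* Write $\Omega=\Omega(\theta)$, $u_0=0$ and $u_j=x_1+\dots+x_j$. Let $D_k=EA_{h_0\lambda^k}-\Omega$, so that $\|D_k\|\le\mu\lambda^k/(8J)$. By (2.2),
$$u_j=(I-\Omega)u_{j-1}+v-\sum_{i<j}D_{j-i}x_i-\varepsilon_j,\qquad\varepsilon_j=\sum_{i<j}(\widehat A_{j,j-i}-E\widehat A_{j,j-i})x_i.\tag{A.1}$$
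Block $j$ is independent of $x_1,\dots,x_{j-1}$, so $E\varepsilon_j=0$.

**Part 1 (Bias).** Let $w_j=Eu_j-\Omega^{-1}v$. Suppose that $\|w_i\|\le\lambda^i\|w_0\|$ for $i<j$. Then $\|Ex_i\|\le2\lambda^{i-1}\|w_0\|$, and (A.1) gives
$$\|w_j\|\le(1-\mu+\mu/4)\lambda^{j-1}\|w_0\|\le\lambda^j\|w_0\|.$$
Taking $v=\Omega y$ for arbitrary $y$ proves the first claim.

**Part 2 (Variance).** Let $\|v\|=1$, so that $\|Ex_i\|\le2/\mu$. Put $s_j=\|u_j-Eu_j\|_{L^2}$ and $m_j=\max_{i\le j}\lambda^{ai/2}s_i$. Then $m_1=0$, and $\lambda^{ai/2}\|x_i-Ex_i\|_{L^2}\le2m_{j-1}$ for $i<j$. By (2.5) and Minkowski's inequality,
$$\lambda^{aj/2}\|\varepsilon_j\|_{L^2}\le\Big(\frac\nu{bh_0^a}\Big)^{1/2}\sum_{i<j}\lambda^{ai/2}\|x_i\|_{L^2}\le q(\mu^{-1}+m_{j-1}).$$
Centering (A.1) therefore gives
$$\lambda^{aj/2}s_j\le(1-3\mu/4+q)m_{j-1}+q/\mu.$$
By induction, $m_j+\mu^{-1}\le\mu^{-1}(1+q)^j$ in general, and $m_j\le2q/\mu^2$ if $q\le\mu/4$. Finally, $s_J\le\lambda^{-aJ/2}m_J$ and $\lambda^{-a/2}\le2$. If $J=1$, then $H=I$. ∎

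### A.2: Proof of Theorem 1

For large $N$ we have $t\le K\le CT$ and $KJ\le CT$. Thus $b\ge cn/(Tt)$, $K^2\eta\to0$, and the number of rounds is at most $\lceil t\rceil+3K\le4K$. Write $\delta_k=\|\widehat\theta^{(k)}-\theta_0\|$ and $S=\sqrt{Kt}$.

**Part 1 (One stage).** By Lemma 2, with probability tending to one, $\delta_0\le d_0:=\min(r_0,T\sigma/\sqrt n)$.

If $J\ge2$, then $q\le CJ^2\sqrt{\nu/b}\le C\Lambda^3$ and $S\le C\Lambda$. Proposition 2 gives $SV\le\Lambda^{4J}$, whereas $\sqrt M\ge\Lambda^{5J}$. If $J=1$, then $V=0$. In both cases, $SV/\sqrt M\le(\mu/8)^J$ for large $N$.

Apply Lemma 1 to all $K$ stages. Outside an event of probability at most $2/t$, and as long as $\delta_k<r/2$,
$$\delta_{k+1}\le(\varphi+\kappa\delta_k)\delta_k+f,\qquad\varphi=(1-3\mu/8)^J,\quad f=CKt\eta.\tag{A.2}$$

**Part 2 (Solving the recursion).** Define $d_{k+1}=(\varphi+\kappa d_k)d_k$. Since $\kappa d_0\le\mu/8$, we have $d_{k+1}\le(1-\mu/4)d_k$. Let $F=16f/\mu$, which tends to zero. If $\delta_k\le d_k+F$, then $\delta_k<r/2$, and (A.2) gives
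$$\delta_{k+1}\le d_{k+1}+(\varphi+2\kappa d_k+\kappa F)F+f\le d_{k+1}+(1-\mu/16)F+f=d_{k+1}+F.$$

We claim that $d_K\le\eta$. The linear rate proves this when $K\ge C_0\log(N/\sigma^2)$. Otherwise $K\ge C_0\log\Lambda$. Since $\log M\le20J\log\Lambda$, we have
$$d_0/\eta\le T\sqrt M\le\Lambda^{11J}.$$
If $\varphi>1/4$, then $J$ is bounded and the linear rate again suffices. If $\varphi\le1/4$, then $d_{k+1}\le\max(\sqrt\varphi,2\kappa d_k)d_k$. So each step either reduces $d_k$ by the factor $\sqrt\varphi\le e^{-3\mu J/16}$ or squares the quantity $2\kappa d_k\le1/4$. The sequence is decreasing. It falls below $\eta$ after $C\log\Lambda$ steps of the first kind, or after $\lceil2t\rceil\le C\log\Lambda$ steps of the second. This proves the claim.

Consequently, $\delta_K\le CK^2\eta$ with probability tending to one.

**Part 3 (Averaging).** In Step 3, let $y_k=\vartheta_k-\theta_0$ and $k_0=\lceil\sqrt K\rceil$. Let $\mathcal G_k$ be the event that $\|y_0\|\le CK^2\eta$ and $\vartheta_0,\dots,\vartheta_k\in\mathbb B$. The map $\theta\mapsto\theta-g(\theta)$ contracts by $1-\mu$ on $\mathbb B$, so
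$$E\|y_{k+1}\|^21_{\mathcal G_k}\le(1-\mu)^2E\|y_k\|^21_{\mathcal G_k}+2K\eta^2.$$
The left side is therefore at most $C\{(1-\mu)^{2k+2}K^4+K\}\eta^2$. Markov's inequality gives $P(\mathcal G_0\setminus\mathcal G_K)\le CK^4\eta^2\to0$. Moreover, $E\|y_k\|^21_{\mathcal G_k}\le CK\eta^2$ for $k\ge k_0$.

On $\mathcal G_k$, write
$$y_k-y_{k+1}=\bar g_k=\Omega_0y_k+O(\|y_k\|^2)+\bar\psi_k+\epsilon_k,\tag{A.3}$$
where $\bar\psi_k$ is the mean of $\psi(Z;\theta_0)$ over the blocks of step $k$. By (A3), $\epsilon_k$ is conditionally centered with conditional second moment at most $2K\eta^2\omega(\|y_k\|)$. Average (A.3) over $k_0\le k<K$.

- The left side telescopes to $O_p(\eta/\sqrt K)$.
- The quadratic terms contribute $O_p(K\eta^2)=o_p(\eta)$.
- The average of the martingale differences $\epsilon_k1_{\mathcal G_k}$ has second moment at most $C\eta^2\max_{k\ge k_0}E\,\omega(\|y_k\|)1_{\mathcal G_k}=o(\eta^2)$.
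- The average of the $\bar\psi_k$ is a mean over $N_*=N\{1-o(1)\}$ observations. Its mean squared distance from the full mean is at most $\sigma^2(1/N_*-1/N)=o(\eta^2)$.

Hence $\Omega_0(\widehat\theta-\widehat\theta_{\rm lin})=o_p(\eta)$.

**Part 4 (Rounding).** While the iterates stay in the regions used above, each message has conditional second moment at most $CN^2$, because $V\le\sqrt M$. With probability tending to one, all messages thus have norm at most $N^3$. Round every coordinate to a multiple of $1/(pN^3)$, which takes $O\{\log(pN)\}$ bits. The rounded $\bar g$ is still conditionally independent of the $H_m$. Each update therefore acquires an extra term of conditional $L^2$ norm $O(N^{-2})$, which every bound above absorbs. ∎

### A.3: Proof of Theorem 2

We may assume $R\ge1$.

**Part 1 (The model).** Put
$$D=\Big\lfloor\frac{\log(N/\nu)}{17}\Big\rfloor,\quad w=\Big\lceil\frac{3\log(8M)}{\log(\nu/n)}\Big\rceil,\quad d=\Big\lfloor\frac p{D+1}\Big\rfloor,\quad\gamma=\frac1{16w},\quad\alpha=\frac{C_1}{\gamma^2\nu}.$$
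Note that $\log M=\log(\nu/n)+\log(N/\nu)$. For large $N$, this gives $w\le5\log M/\log(\nu/n)\le T$ and $Rw\le\log(N/\nu)/20\le D$. Also $d\ge p/T$.

Let $z_0\in\mathbb R^d$ be a known vector of norm $\sqrt d$. The family is indexed by $z=(z_1,\dots,z_D)$. Under the prior, these are independent standard normal vectors conditioned on $\|z_j\|\le2\sqrt d$. An observation is $(\epsilon_j,\epsilon_jU_j)_{j=1}^D$, where
$$\epsilon_j\sim\text{Bernoulli}(\alpha),\qquad U_j=\gamma d^{-1/2}z_jz_{j-1}^\top+G_j.\tag{A.4}$$
The $G_j$ have standard normal entries, and all $\epsilon_j$ and $G_j$ are independent. We call $U_j$ a matrix of *level* $j$.

Let $u_j=z_j/\sqrt d$, and let $\theta_{[0]},\dots,\theta_{[D]}$ be disjoint groups of $d$ coordinates of $\theta$. The loss is
$$\ell=\tfrac14\|\theta\|^2-\tfrac14u_0^\top\theta_{[0]}-\frac1{32\alpha\gamma\sqrt d}\sum_{j=1}^D\epsilon_j\theta_{[j]}^\top U_j\theta_{[j-1]}.$$
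Then $\Omega=(I-W/16)/2$, where $W$ is symmetric with off-diagonal blocks $u_ju_{j-1}^\top$ and $\|W\|\le8$. So $I/4\preceq\Omega\preceq3I/4$ and $\|\theta_0\|\le1$.

Both $E\|U_jv\|^2$ and $E\|U_j^\top v\|^2$ are at most $2d\|v\|^2$. Independence across levels gives
$$E\|\ddot\ell v\|^2\le\{1+C/(\alpha\gamma^2)\}\|v\|^2\le\nu\|v\|^2/16$$
when $C_1$ is large. Thus (A1)–(A4) hold with $\mu=1/4$, $r=L=1$, $\sigma^2=\nu$, $\omega(x)=\min(x^2,1)$ and $\Theta=\{\|\theta\|\le2\}$. The probe is $\ddot\ell$.

Regard $u_j$ as a vector supported on group $j$. Then $\theta_0=\frac12\sum_{i\ge0}(W/16)^iu_0$. Each term has a nonnegative multiple of $u_D$ in group $D$, and the term $i=D$ has coefficient $\frac1216^{-D}\prod_{j<D}\|u_j\|^2$. With prior probability $1-o(1)$, all $\|u_j\|\ge1/2$. In that case,
$$\|\theta_{0,[D]}\|\ge\tfrac1464^{-D}\ge\tfrac14(\nu/N)^{1/4}.$$
An error of at most $\frac18(\nu/N)^{1/4}$ then implies the event $\mathcal S$ that $\widehat\theta_{[D]}$ is nonzero and makes an angle of at most $30^\circ$ with $z_D$. It suffices to show that $P(\mathcal S)\le1/8+o(1)$ under the prior.

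**Part 2 (Missing levels).** We have $nD\alpha\le CT^3n/\nu\le(n/\nu)^{1/3}$. The probability that some worker holds $w$ or more matrices is therefore at most $M(nD\alpha)^w\le1/8$. Condition on indicators $\epsilon$ for which this does not happen, and on the random seeds of the protocol. These are independent of $z$.

For every worker $m$ and round $i\le R$, there is now a level $l(m,i)\in((i-1)w,iw]$ at which worker $m$ holds no matrix.

**Part 3 (A reference protocol).** Let $X_m$ be the data of worker $m$, let $s_{m,i}$ be its message in round $i$, and let $\Pi_i$ collect all messages of the first $i$ rounds. Let $P_{m,i}(s\mid\Pi_{i-1},z)$ be the probability that $X_m$ produces $s$ in round $i$, given $z$ and given that $X_m$ reproduces worker $m$'s messages in $\Pi_{i-1}$.

A transcript occurs exactly when each worker's data reproduce that worker's messages, and the $X_m$ are independent given $z$. So the probability of a transcript given $z$ is the product of these kernels. Given $(z,X_m)$, it is the product over the other workers, times the indicator that $X_m$ reproduces its messages.

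We define reference kernels $Q_{m,i}$ by induction on $i$. Write $l=l(m,i)$. Let $\widetilde P$ be the law of $(z,X_m,\Pi_{i-1},s_{m,i})$ when $(z,X_m)$ has its true law, worker $m$ follows the protocol, and all other messages are drawn from the earlier reference kernels. Let $Q_{m,i}$ be the conditional law of $s_{m,i}$ given $(\Pi_{i-1},z_{<l})$ under $\widetilde P$. Each reference kernel of round $i$ thus involves only $z_{<iw}$. In particular, those of earlier rounds involve only $z_{<l}$.

Put $\iota_{m,i}=\log(P_{m,i}/Q_{m,i})$, evaluated at the realized messages, and put $\tau=(\Pi_{i-1},s_{m,i})$. The conditional law of $s_{m,i}$ given $(\Pi_{i-1},z)$ under $\widetilde P$ is still $P_{m,i}$. Therefore
$$\iota_{m,i}=\log\frac{\widetilde P(\tau\mid z)}{\widetilde P(\tau\mid z_{<l})}+\log\frac{\widetilde P(\Pi_{i-1}\mid z_{<l})}{\widetilde P(\Pi_{i-1}\mid z)}.$$
By Markov's inequality, the second term exceeds $y>0$ with $\widetilde P$-probability at most $e^{-y}$. For the same reason, given $z_{<l}$ and a value of $\tau$, the set $A_\tau$ of those $z_{\ge l}$ for which the first term exceeds $y$ has prior measure at most $e^{-y}$.

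Now condition on $z_{<l}$, on worker $m$'s matrices of levels below $l$, and on the random numbers used to draw from the reference kernels. Because level $l$ is missing, these are independent of $z_{\ge l}$ and the matrices of levels above $l$. Then $\tau$ is a function of the latter matrices. It is determined by worker $m$'s own messages, so it takes at most $2^{RB}$ values. Lemma 3, with $\beta=RB$, gives
$$\widetilde P(\iota_{m,i}>2y)\le4e^{-y/\Xi}+2we^{-d/2},\qquad\Xi=\exp\{C\sqrt{1+RB/d}\}.\tag{A.5}$$

**Part 4 (Change of measure).** Let $x_i=(4\Xi MR)^i$. Since $RB/d\le CT^2\log p$ and $\log p\ge T^5$,
$$\log(MRx_R)\le CT^2\sqrt{\log p}=o(\log p).$$
Hence $MRx_R=o(d)$.

Let $\mathcal E_i$ be the event that $\iota_{m,i'}\le x_{i'}$ for all $m$ and all $i'\le i$. On $\mathcal E_{i-1}$, the product formula shows that the true law has density at most $e^{MRx_{i-1}}$ with respect to $\widetilde P$. Taking $y=x_i/2$ in (A.5),
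$$P(\mathcal E_{i-1},\ \iota_{m,i}>x_i)\le4e^{-MRx_{i-1}}+2we^{MRx_{i-1}-d/2}.$$
Summing over $m$ and $i$, and using $M\to\infty$, gives $P(\mathcal E_R)\to1$.

Finally, let $Q$ be the law under which $z$ follows the prior and all messages are drawn from the reference kernels. Since $Rw\le D$, the transcript is independent of $z_D$ under $Q$. The law of $z_D$ is rotation invariant, so the bound on the area of a spherical cap gives $Q(\mathcal S)\le e^{-cd}$. Thus
$$P(\mathcal S\cap\mathcal E_R)\le e^{MRx_R-cd}\to0.$$
These bounds are uniform in the variables fixed in Part 2, which completes the proof. ∎

### A.4: Proofs of Theorem 3 and Corollary 1

*Theorem 3.* We have $N^{-1/2}\le\zeta\le T^{-1/4}$, $J\le CT$ and $\zeta/2\le\lambda^J\le\zeta$. Also $q\le C(\nu T^5t/n)^{1/2}\to0$. With $S=\sqrt{Kt}$, the second variance bound of Proposition 2 gives
$$SV/\sqrt M\le Ct\,\zeta^{-a/2}(\nu T^5/N)^{1/2}=o(\zeta).$$

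**Part 1.** Let $\bar\delta=t^2\sigma/\sqrt n\to0$ and $f=2\zeta\bar\delta+Ct\eta=o(\bar\delta)$. By Lemma 1, with probability tending to one, $\delta_k\le\bar\delta$ implies $\delta_{k+1}\le\kappa\delta_k^2+f\le\bar\delta$ in each of the first $K-1$ stages. Therefore $\delta_{k+1}\le\max(2\kappa\delta_k^2,2f)$. Since $4\kappa f\le1$, induction gives $\delta:=\delta_{K-1}\le\max(\Delta,2f)$.

Because $\zeta^2\le(\nu T^6/N)^{1/2}$, we have $\zeta^2\bar\delta\le t^2T^{-1/2}\eta$. Also $t\zeta\to0$ and $t^2\eta\to0$. It follows that $\zeta f+f^2=o(\eta)$.

**Part 2.** In the last stage, the score block has size $n\{1-o(1)\}$. Write $\theta=\widehat\theta^{(K-1)}$. The decomposition (B.1) gives
$$\widehat\theta^{(K)}-\theta_0=-\bar H\{\bar g-g(\theta)\}+O_p(\delta^2+\zeta\delta+\zeta\eta).$$
Proposition 2 and (A2) give $\|\bar H-\Omega_0^{-1}\|\le C(\zeta+\delta)$. By (A3), and the comparison of means at the end of Part 3 of Appendix A.2,
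$$\bar g-g(\theta)=N^{-1}\sum_i\psi(Z_i;\theta_0)+o_p(\eta).$$
Together with Part 1, this proves the theorem. ∎

*Corollary 1.* In both cases, the initial error will be $O_p\{s(x+\eta)\}$ for some $x\le\sigma/\sqrt n$. We can then take $\rho=s^2(x+\eta)$, so that $\Delta\le Cs^{2^K}(x^{2^{K-1}}+\eta)$. Since $s$ may grow arbitrarily slowly, it suffices to check that
$$x^{2^K}=o(\eta)\qquad\text{and}\qquad\zeta x^{2^{K-1}}=o(\eta).$$

For (a), Lemma 2 gives $x=\sigma^2/n\le T^{-7}$, and the first requirement is the hypothesis. For the second, $\zeta\le C\eta^{2/3}T^2$ and $x^{2^{K-1}}\le(x^{2^K})^{1/3}x^{1/3}=o(\eta^{1/3}T^{-7/3})$.

For (b), conditions C1–C4 imply (A1)–(A3) after rescaling, with $a=0$ and bounded $\sigma$ and $\nu$. We use Lemma 1 of Wu et al. (2023), which is taken from Zhang et al. (2013). For local samples of size $n$, it bounds the mean squared error by $O(1/n)$ for a local minimizer, by $O\{\log(2p)/n\}$ for a local Hessian at $\theta_0$, and by $O\{1/(Mn)+\log(2p)/n^2\}$ for the average of the local minimizers.

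The third bound, applied with $\lfloor n/s\rfloor$ observations per worker, gives $x=\sqrt{\log2p}/n\le n^{-1/2}\le T^{-4}$. The first requirement is again the hypothesis, and the second follows from $\zeta\le C\eta T^3$. The first two bounds, applied to the whole sample, and a Taylor expansion of the score equation give $\widehat\theta_{\rm ge}-\widehat\theta_{\rm lin}=o_p(N^{-1/2})$. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 1.** *Assume (A1)–(A3). Condition on the past, and let the current point $\theta$ have error $\delta<r/2$. Let $\theta^+=\theta-M^{-1}\sum_mH_mv_m$, where the score blocks have size $n'$. Either $v_m=\bar g$ and $n''=Mn'$, or $v_m=\widehat g_m$ and $n''=n'$. Then*
$$\theta^+-\theta_0=e-\bar H\{\bar g-g(\theta)\}-e',\tag{B.1}$$
*where $\|e\|\le\lambda^J\delta+\kappa\delta^2$ and $E\|e'\|^2\le V^2M^{-1}(\delta^2+\sigma^2/n'')$. Consequently, with probability at least $1-2/S^2$,*
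$$\|\theta^+-\theta_0\|\le\lambda^J\delta+\kappa\delta^2+\frac{2S\sigma}{\mu\sqrt{Mn'}}+\frac{SV}{\sqrt M}\Big(\delta+\frac\sigma{\sqrt{n''}}\Big).$$

*Proof.* Take $e=\theta-\theta_0-\bar Hg(\theta)$ and $e'=M^{-1}\sum_m(H_m-\bar H)v_m$. Proposition 2 gives $\|\bar H\|\le2/\mu$, and (A2) gives $\|g(\theta)-\Omega(\theta)(\theta-\theta_0)\|\le L\delta^2/2$. With the bias bound of Proposition 2, this bounds $e$.

Given the score blocks, the summands of $e'$ are independent and centered. Since $E\|v_m\|^2\le\delta^2+\sigma^2/n''$, the bound on $e'$ follows. The last claim is Chebyshev's inequality, applied to $e'$ and to $\bar g-g(\theta)$. ∎

The next lemma is a standard stochastic approximation bound.

**Lemma 2.** *Under (A1)–(A4), the local version of Step 1 has mean squared error at most $C\{\sigma^4/n_0^2+\sigma^2/(Mn_0)\}$. Under the conditions of Theorem 1, the pooled version has mean squared error at most $C/t$.*

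*Proof.* In both versions, a batch has at least $\sigma^2$ observations, so $G_j$ has bounded conditional second moment. Put $y_j=\vartheta_j-\theta_0$ and $\gamma_j=2/(\mu j)\le1/2$. By (A4),
$$E\|y_{j+1}\|^2\le(1-4/j)E\|y_j\|^2+C/j^2.$$
Hence $E\|y_j\|^2\le C/j$, which settles the pooled version.

The projection moves the point by at most $\gamma_j\|G_j\|$, and does so only if $\|y_j\|\ge r/2$ or $\gamma_j\|G_j\|\ge r/2$. Its expected displacement is thus at most $C\gamma_jE\|y_j\|^2+C\gamma_j^2\le C/j^2$. Also $\|g(\theta)-\Omega_0(\theta-\theta_0)\|\le C\|\theta-\theta_0\|^2$ on $\Theta$. Therefore
$$\|Ey_{j+1}\|\le(1-2/j)\|Ey_j\|+C/j^2,$$
so $\|Ey_j\|\le C/j$. In the local version, the final index is at least $n_0/(2\sigma^2)$. Averaging $M$ independent copies gives the result. ∎

The last lemma uses three published facts.

- **(F1)** If a random vector has density $e^{-\mathcal V}$ on a convex set, with $\nabla^2\mathcal V\succeq I/2$, then any 1-Lipschitz function of it deviates from its mean, or from its median, by more than $s$ with probability at most $2e^{-cs^2}$ (Ledoux, 2001, Chapter 2).
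- **(F2)** A centered vector $X$ with this concentration property satisfies the Hanson–Wright inequality. In particular, $E\exp\{|X^\top AX-EX^\top AX|/(C\|A\|_F)\}\le2$, where $\|\cdot\|_F$ is the Frobenius norm (Adamczak, 2015).
- **(F3)** A $d\times d$ standard normal matrix has norm above $3\sqrt d$ with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001).

**Lemma 3.** *Let $l\ge1$, and let $z=(z_l,\dots,z_D)$ have the prior $\pi$ of Appendix A.3. Let $U$ consist of at most $w$ conditionally independent matrices of the form (A.4), all of levels above $l$, and suppose that $we^{-d/2}\le1/10$. Let $A(U)$ be selected from a fixed family of at most $e^\beta$ sets, each of prior measure at most $e^{-y}$, where $y>0$. Then*
$$P\{z\in A(U)\}\le e^{1-y/\Xi}+2we^{-d/2},\qquad\Xi=\exp\{C\sqrt{1+\beta/d}\}.$$

*Proof.* Let the $i$-th matrix $U^i$ have level $j_i$, and let $\mathcal C$ be the convex set on which all $\|U^i\|\le4\sqrt d$. By (F3), $P(U\notin\mathcal C)\le we^{-d/2}$. On a product of balls, the posterior $\pi_U$ has log density, up to a constant,
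$$-\frac{\|z\|^2}2+\sum_i\Big\{\frac\gamma{\sqrt d}z_{j_i}^\top U^iz_{j_i-1}-\frac{\gamma^2}{2d}\|z_{j_i}\|^2\|z_{j_i-1}\|^2\Big\}.$$
For $U\in\mathcal C$, the Hessian of the sum has norm at most $w(4\gamma+12\gamma^2)\le1/2$. The posterior is also symmetric under $z\mapsto-z$. So (F1) and (F2) apply to $\pi_U$.

Fix a set $A$ in the family with $\pi(A)>0$; null sets can be ignored. Take a direction $(\Gamma^i)$ with $\sum_i\|\Gamma^i\|_F^2=1$. The derivative of $\log\pi_U(A)$ in this direction is
$$d^{-1/2}\{E_{\pi_U}(\Phi\mid A)-E_{\pi_U}\Phi\},\qquad\Phi=\gamma\sum_iz_{j_i}^\top\Gamma^iz_{j_i-1}.$$
The matrix of the quadratic form $\Phi$ has Frobenius norm at most $\gamma\sqrt w\le1$. By (F2) and Jensen's inequality, the derivative is at most $Cd^{-1/2}\log\{e/\pi_U(A)\}$ in absolute value. Hence
$$\Psi(U)=\log\log\{e/\pi_U(A)\}$$
is $Cd^{-1/2}$-Lipschitz on $\mathcal C$. Extend it from $\mathcal C$ to all $U$ with the same Lipschitz constant.

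Since $E\pi_U(A)\le e^{-y}$, Markov's inequality gives $P\{\Psi(U)\ge\log y\}\ge1-1/e-1/10>1/2$. So the median of $\Psi(U)$ is at least $\log y$. Now $U$ is a 2-Lipschitz function of $z$ and the Gaussian noise, whose joint law satisfies (F1). Therefore
$$P\{\Psi(U)<\log(y/\Xi)\}\le2\exp(-cd\log^2\Xi)\le e^{-\beta-d}.$$
By a union bound, outside an event of probability at most $we^{-d/2}+e^{-d}$, every set in the family has $\pi_U(A)\le e^{1-y/\Xi}$. The lemma follows from $P\{z\in A(U)\}=E\,\pi_U\{A(U)\}$. ∎

## REFERENCES

Adamczak, R. (2015), "A note on the Hanson–Wright inequality for random vectors with dependencies," *Electronic Communications in Probability*, 20.

Agarwal, N., Bullins, B., and Hazan, E. (2017), "Second-order stochastic optimization for machine learning in linear time," *Journal of Machine Learning Research*, 18.

Arjevani, Y. and Shamir, O. (2015), "Communication complexity of distributed convex learning and optimization," *Advances in Neural Information Processing Systems*, 28.

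Chen, X., Liu, W., and Zhang, Y. (2019), "Quantile regression under memory constraint," *Annals of Statistics*, 47.

Chen, X., Liu, W., and Zhang, Y. (2022), "First-order Newton-type estimator for distributed estimation and inference," *Journal of the American Statistical Association*, 117.

Davidson, K. R. and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1.

Dereziński, M. and Mahoney, M. W. (2019), "Distributed estimation of the inverse Hessian by determinantal averaging," *Advances in Neural Information Processing Systems*, 32.

Duchi, J. C., Bartlett, P. L., and Wainwright, M. J. (2012), "Randomized smoothing for stochastic optimization," *SIAM Journal on Optimization*, 22.

Dudeja, R. and Hsu, D. (2024), "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Annals of Statistics*, 52.

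Fan, J., Guo, Y., and Wang, K. (2023), "Communication-efficient accurate statistical estimation," *Journal of the American Statistical Association*, 118.

Flaxman, A. D., Kalai, A. T., and McMahan, H. B. (2005), "Online convex optimization in the bandit setting: gradient descent without a gradient," *ACM–SIAM Symposium on Discrete Algorithms*.

Giles, M. B. (2008), "Multilevel Monte Carlo path simulation," *Operations Research*, 56.

Haji-Ali, A.-L., Nobile, F., and Tempone, R. (2016), "Multi-index Monte Carlo: when sparsity meets sampling," *Numerische Mathematik*, 132.

Jordan, M. I., Lee, J. D., and Yang, Y. (2019), "Communication-efficient distributed statistical inference," *Journal of the American Statistical Association*, 114.

Ledoux, M. (2001), *The Concentration of Measure Phenomenon*, American Mathematical Society.

Polyak, B. T. and Juditsky, A. B. (1992), "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, 30.

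Powell, J. L. (1991), "Estimation of monotonic regression models under quantile restrictions," in *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, Cambridge University Press.

Romanov, E., Zhang, F., and Pilanci, M. (2024), "Newton meets Marchenko–Pastur: massively parallel second-order optimization with Hessian sketching and debiasing," arXiv:2410.01374.

Shamir, O., Srebro, N., and Zhang, T. (2014), "Communication-efficient distributed optimization using an approximate Newton-type method," *International Conference on Machine Learning*.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018), "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *ACM Symposium on Theory of Computing*.

Tan, K. M., Battey, H., and Zhou, W.-X. (2022), "Communication-constrained distributed quantile regression with optimal statistical guarantees," *Journal of Machine Learning Research*, 23.

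Wang, X., Yang, Z., Chen, X., and Liu, W. (2019), "Distributed inference for linear support vector machine," *Journal of Machine Learning Research*, 20.

Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. (2021), "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *Conference on Learning Theory*.

Wu, S., Huang, D., and Wang, H. (2023), "Quasi-Newton updating for large-scale distributed learning," arXiv:2306.04111.

Zhang, Y., Duchi, J. C., and Wainwright, M. J. (2013), "Communication-efficient algorithms for statistical optimization," *Journal of Machine Learning Research*, 14.
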